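\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sign}{sign}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vR}{\mathbf{R}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}

\title{A Short Proof of Anchor Recovery in Separable NMF\\
with $\ell_1$- and Bregman Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumar and Sindhwani gave conical hull algorithms for separable non-negative
matrix factorization under $\ell_1$ loss and Bregman divergences. They proved
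that an iteration finds a new anchor whenever its selection score has a unique
maximizer. Their proof rests on the Karush--Kuhn--Tucker theorem, in its
non-smooth form for $\ell_1$. In this paper, we prove the same guarantee from
first principles, without multipliers, subdifferentials or any duality or
separation theorem. The $\ell_1$ case comes down to minimizing one sum of squares
over a cube, and the Bregman case to two one-sided derivatives.
\end{abstract}

\section{Introduction}
Non-negative matrix factorization (NMF) seeks non-negative factors $\vW$ and $\vH$,
of small inner dimension $r$, whose product reproduces a given matrix
$\vX\in\reals_+^{m\times n}$. Although hard in general, it is tractable when
$\vX$ is \emph{$r$-separable}, meaning that some $r$ of its columns generate a cone
containing all the rest \citep{donoho,arora}. A column is an \emph{anchor} if it is
not a non-negative combination of the other columns. Every generating set of
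columns therefore contains all the anchors.

The \textsc{Xray} algorithm of \citet{xray} collects anchors one at a time, guided
by Euclidean projections onto the cone of the columns already chosen.
\citet{ks} carried it over to $\ell_1$ and Bregman projections. Their main result
(Theorem~3.1 for $\ell_1$, with Theorem~4.1 as its Bregman counterpart) says that a
unique maximizer of the selection score is always a new anchor. For $\ell_1$, the
proof computes the subdifferential of a Lagrangian, invokes the non-smooth KKT
theorem to get multipliers, applies complementary slackness, and rescales the
factorization so that its coefficients lie in a simplex. Two more KKT lemmas
handle Bregman divergences.

In this paper, we prove both theorems with one short lemma and none of this
machinery. Beyond the rules of differentiation, we use two facts: a continuous
function on a cube attains its minimum, and at a minimum the derivative in a
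feasible direction is non-negative. The proof includes the existence of the sign
vector required by the $\ell_1$ algorithm, which is the substantial part of the
result. It also shows that the positivity assumption on $\phi''$ made in the
original Bregman proof can be dropped.

{\bf Related Work:} The closest proofs are those of \citet{ks} and \citet{xray}, and
we know of no later simplification of them. (The successive projection methods
analyzed by \citet{snpa} use a different selection rule.) We keep their overall
plan of maximizing a separating linear function, which goes back to
\citet{clarkson} and \citet{dula}. The statement of our lemma is not new. It merges
Lemmas~3.1 and~3.2 of \citet{ks}, and is a case of classical minimum norm duality
\citep[Chapter~5]{luenberger}; see also \citet{petersen} for the dual of
non-negative $\ell_1$ regression. The device in its proof, differentiating a sum of
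squared violations at its minimum, is borrowed from penalty proofs of the multiplier
rule \citep{mcshane} and least squares proofs of theorems of the alternative
\citep{dax,contesse}. The Bregman argument is the usual first-order condition on a
cone. Our contribution is the short route through these ideas, chiefly a penalty
for which the whole existence question reduces to one line of computation. No
result from these works is used below.

\section{Geometric Intuition}
Take a column $\vx$ outside the current cone, and a linear function $\vd^T(\cdot)$
that is non-positive on the cone and non-negative at $\vx$. No column chosen earlier
can beat $\vx$ under this function, so a unique winner must be new. Once the
columns are brought to a common scale, a unique winner cannot be a mixture of
the losers either, so it is an anchor.

It remains to see that the projection of $\vx$ supplies such a $\vd$. For a smooth
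loss, the negative gradient does. The $\ell_1$ ball has corners, however, and the
residual leaves $\vd$ undetermined wherever it has a zero entry. We therefore ignore
the signs of the residual at first. We write down the inequalities that $\vd$ should
satisfy and take the point of the cube $[-1,1]^m$ that violates them least. If any
violation remained, the violations themselves would give the coefficients of a point
of the cone closer to $\vx$ than its projection. The correct signs then come for free.

\section{Separable NMF with $\ell_1$ loss}
\label{sec:l1}
We write $\vX_j$ for column $j$ of $\vX$, and $\vX_A$ for the submatrix formed by the
set $A$ of columns selected so far. The \emph{current cone} consists of their
non-negative combinations; at the start, $A$ is empty and the cone is $\{0\}$. Vector
inequalities and the positive part $s_+=\max(s,0)$ are taken entrywise. Fix a strictly
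positive vector $\vp\in\reals^m$. The columns of $\vX$ are non-zero, as they must be
for the scores below to be defined, so $\vp^T\vX_j>0$ for all $j$.
The Robust\textsc{Xray} algorithm of \citet{ks} alternates two steps.

{\bf Projection Step}: Find $\vH\geq0$ minimizing the entrywise norm
$\|\vX-\vX_A\vH\|_1$, and put $\vR=\vX-\vX_A\vH$. This projects each column
separately onto the current cone.

{\bf Selection Step}: Take any $i$ with $\vR_i\neq0$ and write $\vx=\vX_i$. A point of
the cone is its own projection, so $i\notin A$. Call $\vd\in[-1,1]^m$ \emph{suitable} if
\[
d_k=\sign(R_{ki})\ \text{ whenever } R_{ki}\neq0,\qquad
\vX_A^T\vd\leq0,\qquad \vd^T\vx>0 .
\]
Choose any suitable $\vd$ (denoted $\mathbf{D}_i^\star$ in the original), and add to
$A$ the index
\begin{equation}
j^\star=\argmax_j\, s_j,\qquad s_j=\frac{\vd^T\vX_j}{\vp^T\vX_j}.
\label{eq:score}
\end{equation}

We first show that this step can always be carried out.

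\begin{lem}
\label{lem:exists}
For every $i$ with $\vR_i\neq0$, a suitable vector exists.
\end{lem}
\begin{proof}
Let $\rho=\|\vR_i\|_1>0$ be the $\ell_1$ distance from $\vx$ to the current cone.
Choose $\vd\in[-1,1]^m$ minimizing
\[
F(\vd)=\|\vu\|_2^2+t^2,\qquad\text{where}\quad
\vu=(\vX_A^T\vd)_+,\quad t=(\rho-\vd^T\vx)_+ .
\]
Since $(s_+)^2$ has derivative $2s_+$, the gradient of $F$ at $\vd$ is $-2\vv$, where
$\vv=t\vx-\vX_A\vu$. Hence $d_k=\sign(v_k)$ whenever $v_k\neq0$, for otherwise moving
$d_k$ slightly towards $\sign(v_k)$ would decrease $F$. Therefore
\[
t\rho\;\leq\;\|\vv\|_1\;=\;\vd^T\vv\;=\;t\rho-t^2-\|\vu\|_2^2 .
\]
The inequality is trivial if $t=0$, and holds for $t>0$ because $\vX_A\vu/t$ lies in the
cone. The last equality uses $s\,s_+=(s_+)^2$. It follows that $\vu=0$ and $t=0$, that
is, $\vX_A^T\vd\leq0$ and $\vd^T\vx\geq\rho>0$. Finally,
$\vd^T\vR_i=\vd^T\vx-\vd^T\vX_A\vH_i\geq\rho=\|\vR_i\|_1$. As $|d_k|\leq1$, this forces
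$d_kR_{ki}=|R_{ki}|$ for every $k$, which is the sign condition.
\end{proof}

\begin{thm}[\citealp{ks}, Theorem 3.1]
\label{thm:l1}
For any choice of $i$ and of a suitable $\vd$, if Eq.~\ref{eq:score} has a unique
maximizer $j^\star$, then $j^\star\notin A$ and $\vX_{j^\star}$ is an anchor.
\end{thm}
\begin{proof}
The only property of $\vd$ that we use is
\begin{equation}
\vX_A^T\vd\leq0\qquad\text{and}\qquad\vd^T\vx\geq0 .
\label{eq:weak}
\end{equation}
Each $j\in A$ has $s_j\leq0\leq s_i$ and $j\neq i$, so it is not the unique maximizer.

Next, put $\vw=s_{j^\star}\vp-\vd$. Then $\vw^T\vX_j=(s_{j^\star}-s_j)\,\vp^T\vX_j$ is
zero for $j=j^\star$ and positive for all other $j$. If
$\vX_{j^\star}=\sum_{j\neq j^\star}c_j\vX_j$ with $c_j\geq0$, multiplying by $\vw^T$
shows that all $c_j$ vanish. This contradicts $\vX_{j^\star}\neq0$.
\end{proof}

\noindent{\bf Remarks}:

(1) The original algorithm initializes $\mathbf{D}^\star$ to $\vX$. The choice
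$\vd=\vx$ satisfies Eq.~\ref{eq:weak} when $A$ is empty, so this initialization is
covered too.

(2) Separability serves only to count iterations. If $r$ columns generate the data
cone and all maximizers are unique, each iteration picks a new one of these $r$
columns. Thus $\vX=\vX_A\vH$ after at most $r$ selections.

(3) \citet[Remark~1]{ks} compute $\vd$ by a linear program that also asks for
$\vd^T\vX_j=0$ whenever $j\in A$ and $H_{ji}>0$. The vector constructed above has this
property: $\rho=\vd^T\vR_i\geq\rho-\sum_{j\in A}H_{ji}\,\vd^T\vX_j$, and no term of the
sum is positive. The strict inequalities $\vd^T\vX_j<0$ that the program imposes when
$H_{ji}=0$ should be read as weak ones. For example, if $\vX_A=(1,1)^T$ and
$\vx=(1,0)^T$, then $\vH_i=0$ is optimal, and the only suitable vector is $(1,-1)^T$,
which is orthogonal to $\vX_A$.

\section{Separable NMF with Bregman divergence}
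Let $\phi$ be strictly convex on an interval and twice differentiable in its interior.
Its Bregman divergence is $D_\phi(a,b)=\phi(a)-\phi(b)-\phi'(b)(a-b)$, summed over
entries for vectors and matrices. The projection step now minimizes
$D_\phi(\vX,\vX_A\vH)$ over $\vH\geq0$. The selection step takes any $i$ with
$\vR_i\neq0$, so again $i\notin A$, and applies Eq.~\ref{eq:score} with
\begin{equation}
d_k=\phi''(y_k)\,(x_k-y_k),\qquad\text{where}\quad\vx=\vX_i,\quad\vy=\vX_A\vH_i .
\label{eq:breg}
\end{equation}
As in the original, this rule presupposes that the entries of $\vy$ lie in the interior
of the interval, where $\phi''$ is defined.

\begin{thm}[\citealp{ks}, Theorem 4.1]
With $\vd$ given by Eq.~\ref{eq:breg}, if Eq.~\ref{eq:score} has a unique maximizer
$j^\star$, then $j^\star\notin A$ and $\vX_{j^\star}$ is an anchor.
\end{thm}
\begin{proof}
The function $D_\phi(\vx,\cdot)$ attains its minimum over the current cone at $\vy$,
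where its gradient is $-\vd$. For $j\in A$ and small $\epsilon>0$, the points
$\vy+\epsilon\vX_j$ and $\vy-\epsilon\vy$ stay in the cone and in the domain. The
derivatives at $\epsilon=0$ give $\vd^T\vX_j\leq0$ and $\vd^T\vy\geq0$. Since
$\phi''\geq0$,
\[
\vd^T\vx=\vd^T\vy+\sum_k\phi''(y_k)(x_k-y_k)^2\geq0 .
\]
So Eq.~\ref{eq:weak} holds, which is all that the proof of Theorem~\ref{thm:l1} used.
\end{proof}

Because Eq.~\ref{eq:weak} has no strict inequality, we did not need the assumption
that $\phi''>0$ away from zero \citep[Appendix, Assumption~2]{ks}. The same proof covers
the reversed projection mentioned in that paper, which minimizes $D_\phi(\cdot,\vx)$.
Its negative gradient has entries $d_k=\phi'(x_k)-\phi'(y_k)$, and
$d_k(x_k-y_k)\geq0$ because $\phi'$ is increasing.

\section{Conclusion and Future Work}
Both anchor selection theorems of \citet{ks} follow from the two weak inequalities in
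Eq.~\ref{eq:weak}, and elementary calculus gives these inequalities for both kinds of
loss. Like the original theorems, ours concern exact projections and the anchors of the
given matrix. Recovering the anchors of a noise-free matrix from a perturbed copy is a
separate question, which we have not addressed.

\end{document}
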